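\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\intr}{\operatorname{int}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{On Absolute Stability of Switched Positive Persidskii Systems: An Exact Criterion without Delay and Undecidability with Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a switched system $\dot x=A^{(\sigma)}f(x)$ with Metzler matrices is absolutely stable, that is, globally asymptotically stable for every switching signal and every continuous, diagonal, sign-preserving $f$. No monotonicity or growth condition is placed on $f$. Suppose that the system is connected, meaning that it does not split into uncoupled parts. If the dimension is not two, absolute stability holds exactly when the matrices are Hurwitz and share a non-strict linear copositive Lyapunov function. In dimension two, it holds exactly when all their convex combinations are Hurwitz. The property can therefore be decided in polynomial time. We also show that, for the same class of nonlinearities, it becomes undecidable once a single delayed term is allowed. Finally, for locally Lipschitz nonlinearities and connected systems of dimension at least three, we give exact criteria for delay systems whose coefficient matrices switch independently, and for coupled differential-difference systems whose delayed terms do not switch.
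\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear copositive Lyapunov functions are a standard tool for switched positive systems, because they can be found by linear programming (\cite{KMS}, \cite{FV}). For linear dynamics they are conservative. The same functions, however, certify stability for a very large class of nonlinearities at once, and it is natural to ask whether they remain conservative for that stronger property. This paper answers the question for systems without delay and examines what changes when delays are present. We begin with the earlier results that lead to it.

For $v\in\RR^n$, we write $v\geq0$ if all entries are nonnegative, $v>0$ if in addition $v\neq0$, and $v\gg0$ if all entries are positive. The unit vectors are $e_1,\ldots,e_n$ and their sum is $e$. The vector of absolute values of $v$ is $|v|$, and $\|v\|=e^T|v|$. A matrix is \emph{Metzler} if its off-diagonal entries are nonnegative; its graph has an edge $j\to i$ when $i\neq j$ and $a_{ij}>0$. We use two standard facts about a Hurwitz Metzler matrix $A$. Its principal submatrices are Hurwitz. Moreover $-A^{-1}\geq0$, and the $(i,j)$ entry is positive exactly when $i=j$ or there is a path from $j$ to $i$.

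A map $f(x)=(f_1(x_1),\ldots,f_n(x_n))^T$ is an \emph{admissible nonlinearity} if it is continuous and $x_if_i(x_i)>0$ whenever $x_i\neq0$. Persidskii \cite{Persid} showed that $\dot x=Af(x)$ is asymptotically stable for all such $f$ when $A$ is Metzler and Hurwitz. The choice $f(x)=x$ shows that this condition is also necessary.

Aleksandrov and Platonov \cite{AP} (see also \cite{ACPZ}) considered the switched system
\begin{equation}\label{eq:sys}
\dot x(t)=A^{(\sigma(t))}f(x(t)),
\end{equation}
where $A^{(1)},\ldots,A^{(N)}$ are Metzler. A \emph{switching signal} $\sigma:[0,\infty)\to\{1,\ldots,N\}$ is right continuous and has finitely many jumps in bounded intervals. A sufficient condition for stability is the existence of $\nu\gg0$ with
\begin{equation}\label{eq:strict}
(A^{(s)})^T\nu\ll0,\qquad s=1,\ldots,N.
\end{equation}
Sun and Wang \cite{SunWang} extended this approach to
\begin{equation}\label{eq:del}
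\dot x(t)=A^{(\sigma(t))}f(x(t))+B^{(\sigma(t))}f(x(t-\tau))
\end{equation}
with nonnegative $B^{(s)}$. Aleksandrov and Mason \cite{AM} used a different Lyapunov-Krasovskii (L-K) functional to weaken their condition to $(A^{(s)}+B^{(r)})^T\nu\ll0$ for all $s,r$. They also treated several delays and coupled differential-difference systems.

We adopt the definition in \cite{AM}. A system is \emph{absolutely stable} if the origin is stable and attracts every solution, for all switching signals, all admissible nonlinearities and all nonnegative delays. Solutions need not be unique.

The conditions just recalled for switched systems are sufficient ones, and the linear theory gives little reason to expect a simple converse. For $f(x)=x$ and $n=2$, stability under arbitrary switching is equivalent to all convex combinations of the matrices being Hurwitz \cite{GSM}. This fails for $n=3$ \cite{FMC}, and uniform stability of linear switched systems with Metzler matrices is undecidable \cite{Undec}. Other sufficient conditions are available when $f$ satisfies growth or sector bounds (\cite{KB}, \cite{SN}).

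Our main result, Theorem \ref{thm:main}, characterises absolute stability of (\ref{eq:sys}) for every finite family of Metzler matrices. For a connected system with $n\neq2$, the exact condition is the non-strict form of (\ref{eq:strict}) together with the Hurwitz property of each matrix. The plane is an exception: there, stability of the linear switched system already implies absolute stability. The result is stated in Section \ref{sec:free}, and the main part of the proof, the construction of a destabilising nonlinearity, occupies Section \ref{sec:constr}. In Section \ref{sec:delay} we show that absolute stability of (\ref{eq:del}) is undecidable. For locally Lipschitz nonlinearities, Sections \ref{sec:delay} and \ref{sec:coup} identify classes of systems for which non-strict versions of the conditions in \cite{AM} are exact.

\section{Switched Nonlinear Systems without Delay}
\label{sec:free}

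Let $\cA$ be the convex hull of $A^{(1)},\ldots,A^{(N)}$, let $\bar A$ be their average, and let $\cG$ be the graph of $\bar A$. The family is \emph{connected} if $\cG$ is connected when directions are ignored. Any system (\ref{eq:sys}) is a direct sum of connected ones, and it is absolutely stable if and only if each summand is. We write $\cF_1$ for the admissible nonlinearities whose components are bounded and have Lipschitz constant at most one.

\begin{theorem}\label{thm:main}
Consider the system (\ref{eq:sys}) with a connected family of Metzler matrices.
\begin{enumerate}
\item[(a)] If $n\neq2$, it is absolutely stable if and only if every $A^{(s)}$ is Hurwitz and there exists $\nu\gg0$ with
\begin{equation}\label{eq:weak}
(A^{(s)})^T\nu\leq0,\qquad s=1,\ldots,N.
\end{equation}
\item[(b)] If $n=2$, it is absolutely stable if and only if every matrix in $\cA$ is Hurwitz.
\end{enumerate}
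When the relevant condition fails, there are $f\in\cF_1$, a switching signal and a solution that does not tend to zero.
\end{theorem}

\begin{corollary}\label{cor:main}
For rational Metzler matrices, absolute stability of (\ref{eq:sys}) can be decided in polynomial time. For any Metzler family with $n\geq3$, the inequalities (\ref{eq:strict}) have a solution $\nu\gg0$ if and only if the matrices $A^{(s)}+\varepsilon ee^T$ define an absolutely stable system for some $\varepsilon>0$.
\end{corollary}

\textbf{Proof:} The conditions in (a) are linear programs. In (b), some matrix in $\cA$ fails to be Hurwitz exactly when the polygon $\cA u$ meets $\RR^2_+$ for some $u>0$. In that case one of its edges meets $\RR^2_+$, so it suffices to examine pairs of matrices. For a pair, one checks that the diagonal entries are negative and that the determinant, a quadratic, is positive along the segment. The second claim follows by applying (a) to the perturbed family, which is connected. \hfill$\Box$

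\begin{example}\label{ex:one}
Let $N=n$ and $A^{(s)}=-I+\gamma ee_s^T$ with $\gamma>0$, so that
$$\dot x_i=-f_i(x_i)+\gamma f_{\sigma}(x_{\sigma}),\qquad i=1,\ldots,n.$$
Since $A^{(s)}e=(\gamma-1)e$, the linear system is asymptotically stable under arbitrary switching exactly when $\gamma<1$. Condition (\ref{eq:weak}) reads $\gamma\|\nu\|\leq\nu_s$ for all $s$. Hence the system is absolutely stable exactly for $\gamma<1$ if $n=2$, and exactly for $\gamma\leq1/n$ if $n\geq3$.
\end{example}

\textbf{Remark:} Take this example with $n=2$ and $1/2<\gamma<1$, and attach a third coordinate with negative diagonal entry by a single edge, in either direction. By Theorem \ref{thm:main}, absolute stability is lost however weak the edge is.

\textbf{Remark:} The absence of a growth condition on $f$ matters. For $n=3$ and $\gamma=1/2$, the matrices $A^{(s)}+(A^{(s)})^T$ in Example \ref{ex:one} are negative definite. Thus $\sum_i\int_0^{x_i}f_i$ decreases along solutions, and global stability follows whenever this function is radially unbounded. The nonlinearities built in Section \ref{sec:constr} have components that tend to zero at infinity. The use of behaviour at infinity to defeat such Lyapunov functions goes back to Krasovskii \cite{Kras}.

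\subsection{Sufficiency of the Linear Condition}
\label{sub:suff}

Suppose that (\ref{eq:weak}) holds and that every $A^{(s)}$ is Hurwitz. We use an invariance argument. For a solution $x$, put $p=|x|$ and $q=|f(x)|$. These two vectors have the same support $S(t)$. If $p_i$ is differentiable at a time when it vanishes, then $\dot p_i=0$ there. It follows that $\dot p\leq A^{(\sigma)}q$ almost everywhere, so $V=\nu^Tp$ is nonincreasing. This gives stability and boundedness.

Suppose that $\|x(t_m)\|$ stays away from zero for some $t_m\to\infty$. Along a subsequence, $x(t_m+\cdot)$ converges locally uniformly on $\RR$, and the indicator functions of $\{\sigma(t_m+\cdot)=s\}$ converge weak-$*$ to weights $\lambda_s(t)\geq0$ with sum one. We keep the notation $x,p,q,S$ for the limit, and call it a \emph{limiting solution}. It satisfies $\dot x=\sum_s\lambda_sA^{(s)}f(x)$ and $x(0)\neq0$, and $V$ is constant along it. Hence, almost everywhere,
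$$\dot p=\sum_s\lambda_sA^{(s)}q,\qquad \sum_s\lambda_s\nu^TA^{(s)}q=0.$$
Choose such a time with $S=S(t)\neq\emptyset$, and choose $s$ with $\lambda_s(t)>0$. For $M=A^{(s)}$, the two identities give
\begin{equation}\label{eq:closed}
m_{ij}=0\quad(i\notin S,\ j\in S),\qquad \nu^TMe_j=0\quad(j\in S).
\end{equation}
The principal submatrix of $M$ indexed by $S$ is then singular, which is impossible. So every solution tends to zero.

\subsection{Planar Systems}

Let $n=2$ and suppose that every matrix in $\cA$ is Hurwitz. For $u>0$, the compact convex set $\cA u$ is disjoint from $\RR^2_+$. By strict separation and a small perturbation, there is $\gamma>0$ with $(\gamma,1)A^{(s)}u<0$ for all $s$. By compactness, finitely many values of $\gamma$, lying in some interval $[1/K,K]$, serve for all $u>0$. Given an admissible $f$, a partition of unity now yields a smooth $\gamma:\RR^2\setminus\{0\}\to[1/K,K]$ with
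$$(\gamma(x),1)A^{(s)}|f(x)|<0,\qquad x\neq0,\quad s=1,\ldots,N.$$

For $x>0$, follow the integral curve of $d\xi_2/d\xi_1=-\gamma(\xi)$ from $x$ back to the axis $\xi_1=0$, and let $V(x)$ be the height at which it arrives. Then
$$x_2+x_1/K\leq V(x)\leq x_2+Kx_1 .$$
By smooth dependence on initial data, $V$ is smooth and $\partial V/\partial x_2>0$. As $V$ is constant on the curves, its gradient is a positive multiple of $(\gamma(x),1)$. Thus $V$ is a proper, strict common Lyapunov function on $\RR^2_+$. The same construction applies on $-\RR^2_+$.

In the remaining region $x_1x_2<0$, we have $\frac{d}{dt}|x_k|\leq a^{(\sigma)}_{kk}|f_k(x_k)|<0$ for $k=1,2$. Hence no solution enters this region from outside, and a solution that stays in it tends monotonically to zero. This proves sufficiency in (b).

\subsection{Relaxed Switching}

For necessity it is convenient to allow \emph{relaxed signals}, by which we mean piecewise continuous functions $A(t)$ with values in $\cA$. The next lemma is a form of the relaxation theorem of \cite{ISW}.

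\begin{lemma}\label{lem:relax}
Let $f\in\cF_1$, and let $z$ solve $\dot z=A(t)f(z)$ on $[0,\infty)$ for a relaxed signal. Then (\ref{eq:sys}) has, for some switching signal, a solution with $x(m)-z(m)\to0$ as the integer $m$ tends to infinity.
\end{lemma}

\textbf{Proof:} We choose closed balls $K_m$ centred at $z(m)$, with positive radii tending to zero. Suppose that $K_m$ is given. By the usual approximation through fast switching, there is a switching signal on $[m,m+1)$ whose backward flow takes $z(m+1)$ into the interior of $K_m$. It then takes a small ball $K_{m+1}$ into $K_m$. The images of these balls at time zero are nested compact sets, and any common point is a suitable initial value. \hfill$\Box$

Suppose that some $A\in\cA$ is not Hurwitz. Then $\xi^TA\geq0$ for some $\xi>0$. With $f_i=\tanh$, the quantity $\xi^Tz$ is nondecreasing along the solution of $\dot z=Af(z)$, $z(0)=e$. By Lemma \ref{lem:relax}, the system (\ref{eq:sys}) has a solution that does not tend to zero. This completes the proof of Theorem \ref{thm:main} for $n\leq2$. For $n\geq3$, it remains to treat the case in which all matrices in $\cA$ are Hurwitz but (\ref{eq:weak}) has no solution $\nu\gg0$.

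\section{Construction of a Destabilising Nonlinearity}
\label{sec:constr}

By Farkas' lemma, (\ref{eq:weak}) has no solution $\nu\gg0$ exactly when some nonnegative combination of the columns $A^{(s)}e_k$ is $>0$. If the gains could depend on time, we could follow these columns in turn and escape to infinity. The difficulty is that a coordinate which returns to a point must meet the same value of $f_k$ again.

Two observations overcome this. While a coordinate moves monotonically, its value $f_k(x_k(t))$ can be prescribed as a function of time. Also, if a coordinate rises through an interval on which $f_k$ is negligible, a much slower motion can be recorded on that interval and replayed when the coordinate falls. We use these observations to show that the attainable displacements form a cone with strong convexity properties.

A \emph{root} of $\cG$ is a vertex from which all others can be reached. Until Section \ref{sub:end} we assume that $n\geq3$, that all matrices in $\cA$ are Hurwitz, and that the set $R$ of roots is nonempty.

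\subsection{Passages and Links}

A \emph{type} is a set $U\subset\{1,\ldots,n\}$ that omits at least one root; it lists the rising coordinates. Subsets of types are types. Put
$$O_U=\{z: z_k\geq0\text{ for }k\in U,\ z_k\leq0\text{ for }k\notin U\},$$
$$Q_U=\{u\geq0:\bar Au\in\intr O_U\}.$$
The set $Q_U$ is convex, invariant under positive scaling and relatively open in $\RR^n_+$. It contains a vector $u\gg0$: take $u=\bar A^{-1}z$, where $z\in\intr O_U$ is close to $-e_j$ for a root $j\notin U$.

\begin{definition}
A \emph{passage} $P$ of type $U$ consists of Lipschitz functions $f_k:\RR\to[0,\infty)$, a relaxed signal on an interval $[0,T]$, and a solution of $\dot x=A(t)f(x)$ such that
\begin{enumerate}
\item[(i)] $x(t)-x(0)$ and $x(T)-x(t)$ belong to $O_U$ for all $t$;
\item[(ii)] the \emph{end vectors} $f(x(0))$ and $f(x(T))$ belong to $Q_U$.
\end{enumerate}
Let $I_k$ be the interval with endpoints $x_k(0)$ and $x_k(T)$, and let $\omega_k(P)$ be the Lebesgue measure of the part of the closed support of $f_k$ lying in $I_k$. The \emph{displacement} and \emph{waste} of $P$ are
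$$d(P)=x(T)-x(0),\qquad\omega(P)=\sum_{k\in U}\omega_k(P).$$
\end{definition}

The functions in a passage need not be admissible. Only the values of $f_k$ on $I_k$ matter, and we extend them by constants on either side. Passages can be translated. They can be \emph{dilated}, replacing $x(t)$ by $cx(t/c)$ and $f_k$ by $f_k(\cdot/c)$, which multiplies $d$ and $\omega$ by $c>0$. They can be \emph{slowed}, replacing $x(t)$ by $x(ct)$ and $f$ by $cf$, which preserves $d$ and $\omega$. In both cases the signal is reparametrised accordingly.

Two passages of the same type can be concatenated if the final end vector of the first is the initial end vector of the second. Indeed, after translation their intervals $I_k$ meet in one point, at which the functions agree. Displacement and waste add.

Suppose that $u:[0,T]\to\RR^n_+$ is Lipschitz with $u(0),u(T)\in Q_U$, that $A:[0,T]\to\cA$ is continuous, and that $A(t)u(t)\in\intr O_U$ throughout. Let $\dot x=Au$. Each $x_k$ has a Lipschitz inverse, so $f_k=u_k\circ x_k^{-1}$ defines a passage. We call it a \emph{link}. As for any passage, its waste is at most $\|d\|$.

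\begin{lemma}\label{lem:link}
Let $U$ be a type.
\begin{enumerate}
\item[(a)] Any two vectors in $Q_U$ are the end vectors of links of arbitrarily small displacement.
\item[(b)] Let $h$ be a positive Lipschitz function on a compact interval $J$ of length $|J|>0$, and let $1\leq i\leq n$. There is a link of type $U$ with $I_i=J$, $f_i=h$ and $\|d\|\leq K|J|$, where $K$ depends only on $\bar A$. Its end vectors may be prescribed in $Q_U$, provided that their $i$th entries agree with $h$.
\end{enumerate}
\end{lemma}

\textbf{Proof:} We take $A(t)=\bar A$. For (a), let $u$ run quickly along the segment joining the two vectors.

For (b), fix $r^*$ in the convex set $\{r\in Q_U:r_i=1\}$. Let $r(y)$, $y\in J$, be a piecewise affine path in this set which equals $r^*$ except near the ends of $J$, where it runs to the normalised end vectors. The solution of $\dot y=h(y)(\bar Ar(y))_i$ crosses $J$ in finite time, and $u=h(y)r(y)$ defines a link with
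$$\|d\|=\int_J\frac{\|\bar Ar(y)\|}{|(\bar Ar(y))_i|}\,dy .$$
The two end portions contribute arbitrarily little if they are short enough. Elsewhere the integrand depends only on $r^*$. \hfill$\Box$

A passage is \emph{strict} if the vectors in (i) lie in $\intr O_U$ for $0<t<T$, and so do the one-sided velocities at $0$ and $T$. Adding short links at both ends makes any passage strict.

\begin{lemma}\label{lem:pert}
In a strict passage, replace $f_i$ by $f_i+\delta g$, where $g$ is positive, bounded and Lipschitz. Keep $x(0)$, $T$ and the signal. For small $\delta>0$ the result is a strict passage of the same type. As $\delta\to0$, the quantities $d$ and $\omega_k$, $k\neq i$, tend to their original values.
\end{lemma}

\textbf{Proof:} By Gronwall's inequality, the solution and its velocity converge uniformly. Hence the velocity remains in $\intr O_U$ on two fixed intervals $[0,t_1]$ and $[t_2,T]$. The vectors $x(t)-x(0)$ for $t\geq t_1$, and $x(T)-x(t)$ for $t\leq t_2$, range over compact subsets of $\intr O_U$, so they also remain there. Condition (ii) is open. For $k\neq i$ the function $f_k$ is unchanged, and the endpoints of $I_k$ converge. \hfill$\Box$

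The next lemma lets one coordinate oscillate many times over a short interval. Let $U$ be a type, $i\in U$ and $W=U\setminus\{i\}$. Passages $P$ of type $U$ and $P'$ of type $W$ are \emph{matched} if they have the same interval $I_i$ and the same function $f_i$ on it.

\begin{lemma}\label{lem:match}
Let $P$ and $P'$ be matched and let $\eta>0$. There is a passage of type $U$, and also one of type $W$, with displacement within $\eta$ of $d(P)+d(P')$ and waste at most $\eta+\sum_{k\in W}(\omega_k(P)+\omega_k(P'))$.
\end{lemma}

\textbf{Proof:} Let $I_i=[0,\ell]$, with $f_i$ constant on either side. The final end vector of $P$ and the initial end vector of $P'$ both have $i$th entry $f_i(\ell)$. Let $u$ run along the segment between them, and let $\dot x=\bar Au$. For $k\neq i$, the velocity $\dot x_k$ keeps its strict sign, so $f_k$ can be defined as in a link. The velocity $\dot x_i$ changes sign once, from positive to negative. Traverse the two parts of the segment at constant speeds chosen so that $x_i$ returns to $\ell$. During this \emph{turn} we have $x_i\geq\ell$, and therefore $u_i=f_i(x_i)$. A similar turn, with $x_i\leq0$, leads from the end of $P'$ to the start of $P$. Both turns can be made as short as we wish.

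Perform the cycle consisting of $P$, a turn, $P'$ and a turn $m$ times. The coordinate $x_i$ stays in $[-1,\ell+1]$ and always uses the same function. Every other coordinate moves through consecutive new intervals. Precede the cycles by a link with $A=\bar A$ and constant $u$ that takes $x_i$ from $-1$ to $0$. Follow them by one more copy of $P$ and a similar link that takes $x_i$ to $\ell+1$. The result is a passage of type $U$.

Dilate it by $1/m$. The three extra pieces and the waste in coordinate $i$ contribute $O(1/m)$, which gives the claim for type $U$. For type $W$, exchange the roles of $P$ and $P'$, entering at $\ell+1$ and leaving at $-1$. \hfill$\Box$

\subsection{The Attainable Cone}

Let $E_U$ be the set of limits of $d(P_m)$, where the $P_m$ are passages of type $U$ with $\omega(P_m)\to0$. By dilation, concatenation and Lemma \ref{lem:link}(a), $E_U$ is a closed convex cone in $O_U$ containing the origin. Let $E$ be the union of the $E_U$ over all types. It is a closed cone.

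\begin{lemma}\label{lem:basic}
The cone $E$ contains every vector $z\leq0$ and every column of every matrix in $\cA$. If $j$ is a root and $i\neq j$, it contains $ce_i-e_j$ for some $c>0$.
\end{lemma}

\textbf{Proof:} Let $U$ be a set each of whose elements receives an edge from the complement $L$. It is a type, because an edge into a root comes from a root. Let $A\in\cA$ and $b\in\RR^L$, $b\gg0$. For $0\leq\theta\leq1$, put $A_\theta=(1-\theta)A+\theta\bar A$. Let $u_\theta$ vanish on $U$ and equal $-((A_\theta)_{LL})^{-1}b\gg0$ on $L$.

For $\theta>0$ the graph of $A_\theta$ is $\cG$, so $A_\theta u_\theta\in\intr O_U$. Let $\theta$ move quickly from $1$ to some $\theta_0>0$, remain there for unit time, and return quickly to $1$. This gives a link with zero waste, and hence $A_{\theta_0}u_{\theta_0}\in E_U$. Passing to limits, we find that $Au_0\in E_U$ for every $b\geq0$.

The choice $U=\emptyset$ gives the vectors $z\leq0$. If $U$ is the set of out-neighbours of $k$ and $b=-a_{kk}e_k$, then $u_0=e_k$, which gives the columns. Finally, take $U=\{i\}$, $A=\bar A$ and $b=e_j$. Then $Au_0=ce_i-e_j$, and $c>0$ because there is a path from $j$ to $i$. \hfill$\Box$

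We now come to the central step.

\begin{proposition}\label{prop:cancel}
Let $U$ be a type, $i\in U$ and $W=U\setminus\{i\}$. If $v\in E_U$, $w\in E_W$ and $v_i+w_i=0$, then $v+w\in E_U\cap E_W$.
\end{proposition}

\textbf{Proof:} By Lemma \ref{lem:match}, it is enough to find matched pairs whose total displacement tends to $v+w$, and for which $\omega_k\to0$ for all $k\in W$.

Suppose first that $v_i=w_i=0$. As both cones are closed under addition, we may treat $v$ and $w$ separately. Take a strict passage approximating either vector, and make its function $f_i$ positive by Lemma \ref{lem:pert}. Lemma \ref{lem:link}(b) matches it with a link of the other type. The displacement and waste of this link are at most $K|I_i|$, which tends to zero.

Now let $v_i=-w_i>0$, and let $\eta>0$ be small. Choose strict passages $P$ of type $U$ and $P'$ of type $W$, with wastes less than $\eta$ and displacements within $\eta$ of $v$ and $w$. By Lemma \ref{lem:pert}, we may assume that the $i$th function of $P'$ is positive. Let $f_i$ and $I_i$ refer to $P$. Since $\omega_i(P)<\eta$, the interior of $I_i$ contains disjoint nondegenerate compact intervals $J_1,\ldots,J_m$ on which $f_i=0$ and whose total length exceeds $|I_i|-\eta$.

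Let $P'_r$ be a dilated and translated copy of $P'$ whose $i$th interval is $J_r$. Choose a positive, bounded, Lipschitz $g$ that agrees on each $J_r$ with the $i$th function of $P'_r$. Apply Lemma \ref{lem:pert} to $P$, with $\delta$ so small that $d$ and the $\omega_k$, $k\neq i$, change by less than $\eta$, and the $J_r$ remain in the interior of the $i$th interval. Call the new passage $\tilde P$. Its $i$th function $h=f_i+\delta g$ is positive.

On $J_r$, the function $h$ is exactly the $i$th function of $P'_r$ slowed by the factor $\delta$. The remaining parts of the $i$th interval of $\tilde P$ have total length less than $2\eta$. Cross them by links of type $W$ with $i$th function $h$, using Lemma \ref{lem:link}(b) to fit the end vectors of the slowed copies. Concatenation gives a passage $\tilde P'$ matched with $\tilde P$. With $\kappa=\sum_r|J_r|/|d(P')_i|$, we have
$$\|d(\tilde P')-\kappa d(P')\|\leq2K\eta,\qquad\omega(\tilde P')\leq\kappa\eta+2K\eta .$$
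Since $\kappa\to1$ as $\eta\to0$, these matched pairs have the required properties. \hfill$\Box$

\begin{lemma}\label{lem:adj}
Let $U$ be a type and $1\leq i\leq n$. Then $E\cap O_U=E_U$, and $E_U\cup E_{U\setminus\{i\}}$ is convex. Moreover, if $z\in E$ and $z'\leq z$, then $z'\in E$.
\end{lemma}

\textbf{Proof:} A vector in $E_{U'}\cap O_U$ vanishes on the symmetric difference of $U$ and $U'$. Apply Proposition \ref{prop:cancel} with one of $v,w$ equal to zero, first removing the elements of $U'\setminus U$ and then adding those of $U\setminus U'$. This places the vector in $E_U$.

Next let $i\in U$, $v\in E_U$ and $w\in E_{U\setminus\{i\}}$. If $v_i\geq-w_i$, choose $\theta\in[0,1]$ with $\theta v_i+w_i=0$. Then $v+w=(1-\theta)v+(\theta v+w)\in E_U$. The other case is symmetric, and convexity follows.

Finally, $-e_i\in E\cap O_{U\setminus\{i\}}=E_{U\setminus\{i\}}$. So $z-te_i\in E$ for all $z\in E_U$ and $t\geq0$. \hfill$\Box$

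\subsection{Convexity and Escape to Infinity}

We use an elementary case of the local-to-global principle for convexity, in the spirit of Tietze \cite{Tietze}. Suppose that a continuous function on a Euclidean space is convex near each point outside finitely many subspaces of codimension at least two. It is then convex on every segment that avoids these subspaces. Such segments are dense, so the function is convex.

\begin{lemma}\label{lem:half}
For each root $j$, the cone $E^j=\{z\in E:z_j\leq0\}$ is convex.
\end{lemma}

\textbf{Proof:} For vectors $y$ with $y_j=0$, let $\psi(y)=\inf\{t\geq0:y-te_j\in E\}$. Every set that omits $j$ is a type. By Lemma \ref{lem:adj}, $\psi$ is therefore sublinear on the union of any two adjacent closed orthants of this hyperplane. By Lemma \ref{lem:basic}, $\psi(\pm e_i)\leq K_1$ for some constant $K_1$ and all $i\neq j$. Since $y$ and $\pm e_i$ always lie in such a union,
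$$\psi(y\pm te_i)\leq\psi(y)+K_1t,\qquad t\geq0.$$
Thus $\psi$ is finite and Lipschitz. It is convex near every point at which at most one of the coordinates $y_i$, $i\neq j$, vanishes. Hence it is convex. As $E$ is closed and downward closed, $E^j=\{y-te_j:t\geq\psi(y)\}$. \hfill$\Box$

\begin{proposition}\label{prop:sum}
If a finite sum of elements of $E$ is $>0$, then $E$ itself contains a vector that is $>0$.
\end{proposition}

\textbf{Proof:} Assume that $E\cap\RR^n_+=\{0\}$ and that $y=z^1+\cdots+z^m>0$ with $z^r\in E$.

Suppose first that every vertex is a root. Put $\phi(z)=\min\{t\in\RR:z-te\in E\}$. This function is finite and Lipschitz, and $E=\{\phi\leq0\}$, because $E$ is closed and downward closed. If $z\notin\RR e$, then $z-\phi(z)e$ is a nonzero element of $E$, so it has a negative entry, say the $j$th. For $z'$ near $z$ we then have $z'-\phi(z')e\in E^j$. By Lemma \ref{lem:half}, $\phi$ is convex near $z$. The line $\RR e$ has codimension $n-1\geq2$, so $\phi$ is convex. Hence $y\in E$, a contradiction.

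Now suppose that some vertex is not a root. We may assume that $y_i>0$ for some $i\notin R$. Otherwise $y_j>0$ for a root $j$, and we add to the sum a small multiple of a vector $ce_i-e_j$ from Lemma \ref{lem:basic}. Put
$$b=-\Big(\sum_r\|z^r\|\Big)\sum_{j\in R}e_j\in E,$$
and suppose that $b+te_i\in E$. Add $z^1,\ldots,z^m$ to it in turn. Every partial sum has nonpositive entries at all roots, and each $z^r$ lies in $E^j$ for some root $j$. By Lemma \ref{lem:half}, every partial sum lies in $E$. Hence $b+te_i+y\in E$, and so $b+(t+y_i)e_i\in E$. Iterating from $t=0$ and rescaling, we obtain $e_i\in E$, again a contradiction. \hfill$\Box$

\textbf{Remark:} The inequality $n-1\geq2$ is the only use of the assumption $n\geq3$. In the plane, a sector of angle greater than $\pi$ is locally convex away from its vertex without being convex. This accounts for the exception in Theorem \ref{thm:main}.

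\begin{proposition}\label{prop:escape}
If $E$ contains a vector $y>0$, then (\ref{eq:sys}) has an unbounded solution for some $f\in\cF_1$ and some switching signal.
\end{proposition}

\textbf{Proof:} The support $U$ of $y$ is contained in a type. So it is a type, and $y\in E_U$ by Lemma \ref{lem:adj}. Fix $r\in Q_U$ with $r\gg0$. By Lemmas \ref{lem:pert} and \ref{lem:link}(a), there are passages $P_1,P_2,\ldots$ of type $U$ with $\|d(P_m)-y\|\leq2^{-m}$, with all functions positive, and with both end vectors equal to $r$. Their waste no longer matters.

Slow $P_m$ by a factor $c_m>0$. Join it to the slowed copy of $P_{m+1}$ by a straight link with displacement $2^{-m}\bar Ar$, along which $u=cr$ and $c$ varies affinely with position from $c_m$ to $c_{m+1}$. If the $c_m$ decrease fast enough, all functions on $P_m$ and on the following link are at most $2^{-m}$ and have Lipschitz constant at most one. Concatenate all these pieces.

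For $k\in U$, translate so that $x_k$ starts at $1$. Its intervals then cover $[1,\infty)$, and we extend $f_k$ linearly to $[0,1]$ with $f_k(0)=0$. For $k\notin U$, the displacements are summable. Translate so that the intervals cover $(0,x_k(0)]$. Then $f_k$ tends to zero at the origin, and we extend it by a constant to the right of $x_k(0)$. Odd extension gives $f\in\cF_1$.

The resulting relaxed solution has $x_k\to\infty$ for $k\in U$. Its speed is bounded, so it is defined on all of $[0,\infty)$. Lemma \ref{lem:relax} completes the proof. \hfill$\Box$

\subsection{Completion of the Proof of Theorem \ref{thm:main}}
\label{sub:end}

Let the family be connected with $n\geq3$, let all matrices in $\cA$ be Hurwitz, and suppose that (\ref{eq:weak}) has no solution $\nu\gg0$. By Farkas' lemma,
$$y=\sum_{k\in S}w_km_k>0,$$
where $w_k>0$ and $m_k$ is the $k$th column of some matrix in $\cA$. Choose such a relation with $S$ as small as possible.

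Let $H$ be a strongly connected component of the subgraph induced on $S$ that receives no edge from $S\setminus H$. The vector $y'=\sum_{k\in H}w_km_k$ agrees with $y$ on $H$ and is nonnegative elsewhere. It is nonzero, since otherwise $H$ could be removed from $S$. Thus $y'>0$. As diagonal entries are negative, $H$ has at least two elements.

Let $F$ be the set of vertices reachable from $H$. If $F$ has only two elements, connectedness gives an edge into $F$ from some $j\notin F$; in that case replace $F$ by the set consisting of $j$ and the vertices reachable from it. Now $F$ has at least three elements, its graph has a root, and no edge leaves it. The subsystem indexed by $F$ satisfies the standing assumptions of this section, and $y'$ is a nonnegative combination of its columns. Lemma \ref{lem:basic} and Propositions \ref{prop:sum} and \ref{prop:escape} give it an unbounded solution. Setting the other coordinates equal to zero yields an unbounded solution of (\ref{eq:sys}). \hfill$\Box$

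\section{Switched Nonlinear Systems with Time-Delay}
\label{sec:delay}

Without delay, Theorem \ref{thm:main} gives the same answer for continuous and for Lipschitz nonlinearities. With delay the two classes behave differently, and we treat them in turn.

\subsection{Locally Lipschitz Nonlinearities}

Consider the system
\begin{equation}\label{eq:mult}
\dot x(t)=A^{(\sigma)}f(x(t))+\sum_{r=1}^lB_r^{(\sigma)}f(x(t-\tau_r)),
\end{equation}
where the $A^{(s)}$ are Metzler and the $B^{(s)}_r$ are nonnegative. Put $M^{(s)}=A^{(s)}+\sum_rB_r^{(s)}$. The non-strict form of the condition in Theorem 2.2 of \cite{AM} is
\begin{equation}\label{eq:mixed}
(A^{(s)}+B_1^{(s_1)}+\cdots+B_l^{(s_l)})^T\nu\leq0\qquad\text{for all }s,s_1,\ldots,s_l .
\end{equation}
We say that the matrices \emph{switch independently} if every combination $(A^{(s)},B_1^{(s_1)},\ldots,B_l^{(s_l)})$ is itself one of the modes. This holds, for instance, when only one of the $l+1$ coefficients depends on the mode.

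\begin{theorem}\label{thm:lip}
Consider (\ref{eq:mult}), with absolute stability understood relative to locally Lipschitz admissible nonlinearities.
\begin{enumerate}
\item[(a)] If every $M^{(s)}$ is Hurwitz and (\ref{eq:mixed}) holds for some $\nu\gg0$, the system is absolutely stable.
\item[(b)] Let $n\geq3$ and let the family $M^{(s)}$ be connected. If the system is absolutely stable, then every $M^{(s)}$ is Hurwitz and some $\nu\gg0$ satisfies $(M^{(s)})^T\nu\leq0$ for all $s$.
\end{enumerate}
In particular, under the assumptions of (b), the condition in (a) is necessary and sufficient when the matrices switch independently.
\end{theorem}

\textbf{Proof:} Part (b) is Theorem \ref{thm:main} with all delays zero. For (a), choose $\mu_r\geq0$ with
$$(B_r^{(s)})^T\nu\leq\mu_r,\qquad (A^{(s)})^T\nu+\sum_r\mu_r\leq0\qquad\text{for all }s.$$
By (\ref{eq:mixed}), the entrywise maxima $\mu_r=\max_s(B^{(s)}_r)^T\nu$ will do. With $p,q,S$ as in Section \ref{sub:suff}, we use the L-K functional of \cite{AM},
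$$V=\nu^Tp(t)+\sum_r\int_{t-\tau_r}^t\mu_r^Tq(\theta)\,d\theta .$$
Almost everywhere, $\dot p\leq A^{(\sigma)}q(t)+\sum_rB^{(\sigma)}_rq(t-\tau_r)$. Hence $\dot V\leq-\Delta_\sigma(t)$, where
$$\Delta_s(t)=-\Big(\nu^TA^{(s)}+\sum_r\mu_r^T\Big)q(t)+\sum_r\big(\mu_r^T-\nu^TB_r^{(s)}\big)q(t-\tau_r)$$
is a sum of nonnegative terms. This gives stability and boundedness.

If a solution does not tend to zero, form a limiting solution as in Section \ref{sub:suff}. Along it $p(0)\neq0$ and $V$ is constant. So, almost everywhere,
\begin{equation}\label{eq:lossless}
\dot p=\sum_s\lambda_s\Big(A^{(s)}q(t)+\sum_rB_r^{(s)}q(t-\tau_r)\Big),\qquad\lambda_s\Delta_s=0\ \text{ for all }s.
\end{equation}
Up to this point we have used only continuity of $f$. If $f$ is locally Lipschitz, (\ref{eq:lossless}) gives $\dot p_i\geq-Kp_i$ for some $K$. Then $S(t)$ can only grow, and it eventually equals a fixed nonempty set $S$. At a large time at which (\ref{eq:lossless}) holds, all of the vectors $q(t)$, $q(t-\tau_r)$ have support $S$. Any $s$ with $\lambda_s(t)>0$ then gives (\ref{eq:closed}) for $M=M^{(s)}$, which is impossible. \hfill$\Box$

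\subsection{Continuous Nonlinearities}

If $f$ is merely continuous, a coordinate can reach zero in finite time. The support of a solution can then carry a word of arbitrary length around the delay loop.

\begin{theorem}\label{thm:undec}
No algorithm decides, given $n$, $N$ and the matrices, whether (\ref{eq:del}) is absolutely stable. This remains so when the $A^{(s)}$ are diagonal with diagonal entries in $\{-1,-2\}$, and the $B^{(s)}$ have entries in $\{0,1\}$ and column sums at most one.
\end{theorem}

\textbf{Proof:} A Wang tile is a unit square with coloured sides, and adjacent tiles must agree on their common side. It is undecidable whether a finite set of Wang tiles admits a doubly periodic tiling of the plane \cite{GK}.

\emph{Encoding.} Given such a set, a \emph{symbol} is a quadruple $c=(T,\kappa,i,j)$ consisting of a tile, a colour, a \emph{phase} $i\in\mathbb Z_3$ and a parity $j\in\mathbb Z_2$. Write $c\to c'$ if $i'=i+1$ and one of the following holds:
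\begin{itemize}
\item $j'=j$, $\kappa'=\kappa$, and $T'$ fits to the right of $T$;
\item $j'\neq j$, the right colour of $T$ is $\kappa$, and the left colour of $T'$ is $\kappa'$.
\end{itemize}
The second case is called a \emph{break}. Write $c\uparrow c'$ if $i'=i$, $j'\neq j$, and $T'$ fits above $T$. A doubly periodic tiling exists if and only if, for some $m\geq1$, there is an infinite sequence of symbols with
\begin{equation}\label{eq:helix}
c_k\to c_{k+1},\qquad c_k\uparrow c_{k+m}.
\end{equation}
Indeed, given a tiling, take a horizontal period $m$ divisible by three and read the rows of a strip of width $m$ in order. Let $\kappa$ be the colour at the ends of the current row. This gives a two-sided sequence. Conversely, in a sequence satisfying (\ref{eq:helix}), breaks occur and their positions have period $m$. The block between two consecutive breaks, and its shifts by multiples of $m$, are rows that stack correctly and whose two ends match. Two of these rows coincide, which yields a doubly periodic tiling.

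Index the coordinates by the symbols. Introduce a mode for each $(a,b,a',b')$ with $a\to b$, $a'\to b'$, $a'\uparrow a$ and $b'\uparrow b$. We may assume that there is one, since otherwise there is no tiling. In this mode, $A$ is diagonal with entries $-1$ at $a,b$ and $-2$ elsewhere, and
$$B=e_b(e_{a'}+e_{b'})^T .$$
The four symbols of a mode are distinct. The argument for Theorem \ref{thm:lip} applies up to (\ref{eq:lossless}) with $\nu=\mu_1=e$. In particular $V=\|p(t)\|+\int_{t-\tau}^t\|q\|$ is nonincreasing, and the origin is stable. We show that some solution fails to converge exactly when (\ref{eq:helix}) has a solution.

\emph{From a sequence to a solution.} Take a two-sided sequence, and put $\tau=m$ and $f_c(y)=\operatorname{sgn}(y)\sqrt{|y|}$. On $[k,k+1)$, use the mode $(c_{k-1},c_k,c_{k-1-m},c_{k-m})$. Let the initial function vanish except for a nonnegative bump in coordinate $c_{-1}$, supported in $(-1,0)$, with $0<V<1/4$.

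By induction, $x$ is nonnegative and supported in $\{c_{k-1},c_k\}$ on $[k,k+1]$. Indeed, only $c_k$ receives input there. Coordinate $c_{k-1}$ obeys $\dot y=-\sqrt y$ with $y<1/4$, so it vanishes before time $k+1$. It follows that $\dot V=0$, and the solution does not tend to zero.

\emph{From a solution to a sequence.} Take a limiting solution satisfying (\ref{eq:lossless}), with $V$ constant and positive. At almost every $t$, each mode with $\lambda_s(t)>0$ satisfies
\begin{equation}\label{eq:accept}
S(t)\subset\{a,b\},\qquad S(t-\tau)\subset\{a',b'\}.
\end{equation}
Since $S(t')\supset S(t)$ for $t'$ near $t$, some mode satisfies (\ref{eq:accept}) at every $t$. Hence $S(t)$ and $S(t-\tau)$ are always disjoint, and $\tau>0$. Summing (\ref{eq:lossless}) gives
$$\frac{d}{dt}\|p(t)\|=\|q(t-\tau)\|-\|q(t)\| .$$

We claim that $S(t)\neq\emptyset$ for large $t$. If $p(t)=0$, this derivative vanishes, so $p(t-\tau)=0$. If $p$ had arbitrarily large zeros, compactness would give $\theta$ with $p(\theta+k\tau)=0$ for all $k\geq0$. Integrating from these zeros and summing, we would obtain
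$$\sum_{k\geq1}\|p(t+k\tau)\|\leq\int_\theta^t\|q\|,\qquad\theta\leq t\leq\theta+\tau .$$
Dominated convergence would then force $V=0$. This proves the claim, and we now consider only large times.

Let $(\alpha,\beta)$ be a maximal interval on which $S=\{a,b\}$ with $a\to b$. Its length is at most $\tau$. The phases determine the order of $a$ and $b$, so on this interval
$$\dot p_a=-q_a(t),\qquad\dot p_b=\|q(t-\tau)\|-q_b(t).$$
The first equation gives $p_a(\alpha)>0$. The second gives $p_b(\beta)>0$, because $q(\beta-\tau)\neq0$. By maximality, $S(\alpha)=\{a\}$ and $S(\beta)=\{b\}$. These intervals cannot accumulate, since $p_a$ falls from $\|p(\alpha)\|$ to zero at bounded speed. Between them $S$ is a constant singleton. There are infinitely many of them, because $S(t)\cap S(t-\tau)=\emptyset$.

The support therefore runs through a sequence $c_k\to c_{k+1}\to\cdots$, which we number so that $c_k$ has phase $k$ modulo three. Let $\xi(t)=k$ when $S(t)=\{c_k\}$, and interpolate linearly in between. By (\ref{eq:accept}), $\xi(t)-\xi(t-\tau)$ lies within distance one of a multiple $m\geq0$ of three. By continuity, $m$ is constant.

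For large $k$, choose $t$ with $\xi(t)-m+\xi(t-\tau)=2k$. Both $\xi(t)-m$ and $\xi(t-\tau)$ lie within $1/2$ of $k$. Thus $c_{k+m}\in S(t)$ and $c_k\in S(t-\tau)$. These symbols have the same phase, so (\ref{eq:accept}) gives $c_k\uparrow c_{k+m}$. In particular $m\neq0$, and (\ref{eq:helix}) holds for all large $k$. \hfill$\Box$

\textbf{Remark:} The systems in this proof satisfy (\ref{eq:mixed}) with $\nu=e$, and each $A^{(s)}+B^{(s)}$ is Hurwitz. So the Lipschitz assumption cannot be removed from Theorem \ref{thm:lip}(a). They also lie in the closure of the set described by the sufficient condition of \cite{AM}.

\section{Coupled Differential and Difference Systems}
\label{sec:coup}

For nonswitched positive coupled systems, Corollary 3.1 of \cite{AM} gives a necessary and sufficient condition for absolute stability. Corollary 3.2 there gives a sufficient condition for the switched system
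\begin{equation}\label{eq:coup}
\begin{aligned}
\dot x(t)&=A^{(\sigma)}f(x(t))+By(t-\tau),\\
y(t)&=C^{(\sigma)}f(x(t))+Dy(t-\tau).
\end{aligned}
\end{equation}
Here $x(t)\in\RR^n$, and the state consists of $x(t)$ and the history of $y$ with the supremum norm. Theorem \ref{thm:main} leads to an exact condition.

\begin{theorem}\label{thm:coup}
Let the $A^{(s)}$ be Metzler, let $B$, $C^{(s)}$ and $D$ be nonnegative, and let $D$ have spectral radius less than one. Assume that $n\geq3$ and that the family
$$M^{(s)}=A^{(s)}+B(I-D)^{-1}C^{(s)}$$
is connected. Then (\ref{eq:coup}) is absolutely stable relative to locally Lipschitz admissible nonlinearities if and only if every $M^{(s)}$ is Hurwitz and some $\nu\gg0$ satisfies $(M^{(s)})^T\nu\leq0$ for all $s$.
\end{theorem}

\textbf{Proof:} For $\tau=0$ the system reduces to $\dot x=M^{(\sigma)}f(x)$. Theorem \ref{thm:main} settles this case and gives necessity.

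Let $\tau>0$. Define $w=|y|$ on $[-\tau,0)$ and $w(t)=C^{(\sigma)}q(t)+Dw(t-\tau)$ afterwards. Then $|y|\leq w$ and $\dot p\leq A^{(\sigma)}q+Bw(t-\tau)$. With $\mu^T=\nu^TB(I-D)^{-1}$, the functional
$$V=\nu^Tp(t)+\int_{t-\tau}^t\mu^Tw(\theta)\,d\theta$$
satisfies $\dot V\leq\nu^TM^{(\sigma)}q\leq0$. Together with the assumption on $D$, this gives stability and boundedness. Also, $x\to0$ implies $y\to0$.

If $x$ does not tend to zero, form a limiting solution, taking in addition a weak-$*$ limit of the shifts of $w$. Write $A(t)$, $C(t)$ and $M(t)$ for the averages with weights $\lambda_s(t)$. As $V$ is constant, almost everywhere
$$\dot p=A(t)q+Bw(t-\tau),\qquad w=C(t)q+Dw(t-\tau),\qquad\nu^TM(t)q=0 .$$
As in Theorem \ref{thm:lip}, $S(t)$ eventually equals a fixed nonempty set $S$. For $i\notin S$ and almost all large $t$, the $i$th entries of $A(t)q(t)$ and $Bw(t)$ vanish. Since $w(t+k\tau)\geq D^kC(t)q(t)$ for every $k\geq0$, the $i$th entry of $M(t)q(t)$ vanishes too. Thus some $M^{(s)}$ satisfies (\ref{eq:closed}), which is impossible. \hfill$\Box$

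\section{Conclusions}

We have characterised absolute stability, over all admissible nonlinearities, for every switched positive Persidskii system without delay. For connected systems of dimension other than two, a common non-strict linear Lyapunov function is necessary, and it is sufficient when each mode is Hurwitz. In the plane, the linear switched system decides the matter. With one delay the same property is undecidable.

For locally Lipschitz nonlinearities and connected systems of dimension at least three, we have given exact criteria for independently switching delay systems and for the coupled systems (\ref{eq:coup}). For general families, a gap remains between parts (a) and (b) of Theorem \ref{thm:lip}. The necessity proof does not apply to nonlinearities that are required to be monotone or to satisfy a growth condition at infinity.

\begin{thebibliography}{99}

\bibitem{ACPZ} A. Yu. Aleksandrov, Y. Chen, A. V. Platonov and L. Zhang, Stability analysis for a class of switched nonlinear systems, \emph{Automatica} 47 (2011), 2286--2291.

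\bibitem{AM} A. Yu. Aleksandrov and O. Mason, On Lyapunov-Krasovskii functionals for switched nonlinear systems with delay, arXiv:1311.4866 (2013).

\bibitem{AP} A. Yu. Aleksandrov and A. V. Platonov, On absolute stability of one class of nonlinear switched systems, \emph{Automation and Remote Control} 69 (2008), 1101--1116.

\bibitem{FMC} L. Fainshil, M. Margaliot and P. Chigansky, On the stability of positive linear switched systems under arbitrary switching laws, \emph{IEEE Trans. Automat. Control} 54 (2009), 897--899.

\bibitem{FV} E. Fornasini and M. E. Valcher, Linear copositive Lyapunov functions for continuous-time positive switched systems, \emph{IEEE Trans. Automat. Control} 55 (2010), 1933--1937.

\bibitem{GK} Yu. Sh. Gurevich and I. O. Koryakov, Remarks on Berger's paper on the domino problem, \emph{Siberian Math. J.} 13 (1972), 319--321.

\bibitem{GSM} L. Gurvits, R. Shorten and O. Mason, On the stability of switched positive linear systems, \emph{IEEE Trans. Automat. Control} 52 (2007), 1099--1103.

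\bibitem{ISW} B. Ingalls, E. D. Sontag and Y. Wang, An infinite-time relaxation theorem for differential inclusions, \emph{Proc. Amer. Math. Soc.} 131 (2003), 487--499.

\bibitem{KB} E. Kaszkurewicz and A. Bhaya, \emph{Matrix Diagonal Stability in Systems and Computation}, Birkh\"auser, Boston, 2000.

\bibitem{KMS} F. Knorn, O. Mason and R. Shorten, On linear co-positive Lyapunov functions for sets of linear positive systems, \emph{Automatica} 45 (2009), 1943--1947.

\bibitem{Kras} N. N. Krasovskii, Theorems on the stability of motions governed by a system of two equations (in Russian), \emph{Prikl. Mat. Mekh.} 16 (1952), 547--554.

\bibitem{Persid} S. K. Persidskii, Problem of absolute stability, \emph{Automation and Remote Control}, no. 12 (1969), 1889--1895.

\bibitem{SN} N. K. Son and L. V. Ngoc, Exponential stability analysis for a class of switched nonlinear time-varying functional differential systems, arXiv:2109.07088 (2021).

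\bibitem{SunWang} Y. Sun and L. Wang, On stability of a class of switched nonlinear systems, \emph{Automatica} 49 (2013), 305--307.

\bibitem{Tietze} H. Tietze, \"Uber Konvexheit im kleinen und im gro{\ss}en und \"uber gewisse den Punkten einer Menge zugeordnete Dimensionszahlen, \emph{Math. Z.} 28 (1928), 697--707.

\bibitem{Undec} Uniform stability of continuous-time switched linear systems is undecidable, preprint, arXiv:2612.44214.

\end{thebibliography}

\end{document}
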